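# Adaptive Importance Sampling for Chance-Constrained DC Optimal Power Flow: Near-Optimal Dispatch from Õ(d log J / ε) Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**—Renewable generation makes power injections uncertain. An operator then needs a cheap dispatch whose risk, the probability of violating some security limit, is at most $\eta$. For the direct current (DC) model with Gaussian fluctuations, $d$ controls and $J$ limits, Lukashevich et al. obtained a feasible dispatch by importance sampling. Their bound on the number of scenarios lies between orders $Jd\log J$ and $J^2d\log J$, and it does not control the cost. We give an adaptive method that needs $O(d\log J/\varepsilon)$ scenarios, up to factors logarithmic in $1/\varepsilon$ and doubly logarithmic in $J$. With high probability its output is feasible and, up to an arbitrarily small tolerance, costs no more than the best dispatch of risk $(1-\varepsilon)\eta$. The bound does not depend on $\eta$, the number of buses or the covariance. We also show that the earlier method needs order $Jd$ scenarios even for feasibility.

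**Index Terms**—chance-constrained optimization, optimal power flow, importance sampling, sample complexity

## I. Introduction

Wind and solar output cannot be forecast exactly, so a dispatch that is secure for the forecast may overload the grid in operation. Chance-constrained optimal power flow (OPF) minimizes the generation cost while bounding the probability of such an event [2]. In the joint formulation, all $J$ security limits must hold simultaneously with probability at least $1-\eta$ [3]. With additive Gaussian fluctuations this problem is convex [4], but its constraint is a high-dimensional integral over a rare event.

The scenario approach replaces the integral with sampled constraints. For $d$ controls and confidence $1-\delta$, it gives a feasible point from $O((d+\ln\frac1\delta)/\eta)$ scenarios [5], [6]. Sample average approximation and scenario discarding also control the cost. Their sample bounds grow at least like $\eta^{-1}\varepsilon^{-2}$ when the risk level must be matched to relative accuracy $\varepsilon$ [7], [8].

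Several works reduce the dependence on $\eta$. They use problem-specific importance sampling [9], conditional sampling for heavy tails [10], large deviation approximations [11], or decision scaling, whose guarantees hold for sufficiently small $\eta$ [12]. Joint adaptation of the decision and the sampler is analyzed asymptotically in [13].

The closest work is that of Lukashevich, Gorchakov, Vorobev, Deka and Maximov [1]. They sample from the half-space mixture of [14] and obtain a finite-sample bound that stays bounded as $\eta\to0$. Their elimination of redundant scenarios was later carried over to generation control [15]. The bound of [1] is polynomial in $J$ and certifies only feasibility. We address both points by letting the sampling distribution follow the dispatch.

Our contributions are the following.

1. We reduce the dependence of the number of scenarios on $J$ from polynomial to logarithmic, keeping it linear in $d$ and free of $\eta$ (Theorem III.6).
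2. The same theorem guarantees near-optimal cost, with a number of scenarios nearly linear in $1/\varepsilon$. It also bounds all sampling work, including rejected proposals and risk estimates.
3. We prove that the method of [1] needs $\Omega(Jd)$ scenarios, so no sharper analysis of it can match our bound (Theorem IV.1).

The method builds on earlier ideas. Risk estimation and early rejection come from Karp, Luby and Madras [16]. Reweighting violated constraints goes back to Clarkson [18]. The dispatch update treats slacks like returns in Cover's portfolio problem [19]. As in [21], it is regularized by Vaidya's volumetric barrier [20], here with optimized weights in the spirit of [22]. The curvature estimate uses the Reilly formula method of Kolesnikov and Milman [23].

Section II states the problem and the result of [1]. Section III develops the algorithm and proves the main theorem. Section IV compares the two methods, and Section V concludes.

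## II. Background and Problem Setup

### A. Notation

In the DC model, flows and phase angles are linear in the injections $p\in\mathbb R^n$, $n\ge2$. The security limits therefore form a polytope
$$\mathcal P=\{p:\ \omega_i^\top p\le b_i,\ 1\le i\le J\}.$$
We use no other property of the grid. The injections are $p=x+\xi$, where $x$ is the dispatch and $\xi\sim\mathcal N(0,\Sigma)$. The covariance is known and may be singular. Deterministic requirements, including rows of zero variance, are collected in a set $X$ of admissible dispatches.

For the remaining rows put
$$\sigma_i=\|\Sigma^{1/2}\omega_i\|_2,\qquad a_i=\Sigma^{1/2}\omega_i/\sigma_i,\qquad t_i(x)=(b_i-\omega_i^\top x)/\sigma_i .$$
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. For $t\in\mathbb R^J$ define
$$K(t)=\{\zeta:\ a_i^\top\zeta\le t_i\text{ for all }i\},\qquad V(t)=1-\gamma(K(t)).$$
The *risk* of $x$ is $\mathbb P(x+\xi\notin\mathcal P)=V(t(x))$. Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector.

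We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and set $\bar\Phi=1-\Phi$. The hazard rate $m=\varphi/\bar\Phi$ satisfies $0.79<m(0)<0.8$, $0<m'<1$ and $m(y)>y$. Hence $m(y)/y$ decreases for $y>0$.

We use two standard properties of $V$. First, Ehrhard's inequality [25] says that $\Phi^{-1}(\gamma(\cdot))$ is concave under Minkowski combinations of convex sets. Thus $\{V\le1/2\}$ is convex and $V$ is convex on it.

The second property is the gradient formula [4]. For a point $\zeta$ with $a_i^\top\zeta=t_i$, say that a row $j\ne i$ *blocks* $\zeta$ if $a_j^\top\zeta>t_j$, or if $a_j^\top\zeta=t_j$ and $j<i$. For $t>0$ let
$$g_i(t)=\varphi(t_i)\,\mathbb P_{\zeta\sim\gamma}(\text{no row blocks }\zeta\mid a_i^\top\zeta=t_i).$$
This is the Gaussian surface area of the $i$th facet of $K(t)$, with a repeated facet assigned to its smallest index. The function $V$ is Lipschitz. Wherever no two half-spaces coincide, it is $C^1$ and $\partial_iV=-g_i$. At every $t>0$,
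$$g(t)=\lim_{\rho\downarrow0}g\big(t+\rho(1,2,\dots,J)\big).\tag{1}$$

### B. Problem Setup

The joint chance-constrained OPF problem is
$$\mathrm{OPT}(\eta)=\min\{\mathrm{cost}(x):\ x\in X,\ V(t(x))\le\eta\}.\tag{2}$$
Fix an accuracy $\varepsilon\in(0,1)$.

**Assumption 1.** *The set $X$ is compact and convex, of dimension $d\ge1$. The cost is continuous and convex on $X$. The risk level satisfies $0<\eta\le1/4$, and some $x\in X$ has risk at most $(1-\varepsilon)\eta$.*

Put $z=\bar\Phi^{-1}(\eta)$. As observed in [1], every feasible dispatch belongs to
$$\mathcal P_m=\{x\in X:\ t(x)\ge z\mathbf 1\}.$$

As in [1], we work in real arithmetic and regard deterministic convex programs as exactly solvable. A *row operation* is one evaluation of $a_j^\top\zeta$, or one draw from $\gamma$ conditioned on a half-space or a hyperplane. Each takes $O(n)$ scalar operations. Checking one scenario against all limits takes $J$ row operations.

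### C. Scenario Approach

Let $D$ be the uniform mixture over $i$ of the laws of $\xi$ conditioned on $\omega_i^\top\xi>\sigma_iz$. The method of [1] draws $\xi^1,\dots,\xi^N$ independently from $D$ and solves
$$\min\{\mathrm{cost}(x):\ x\in\mathcal P_m,\ x+\xi^k\in\mathcal P\text{ for all }k\le N\}.\tag{3}$$
Assuming a unique solution, [1, Theorem III.5] shows that it is feasible for (2) with probability at least $1-\delta$ when
$$N\ge 2\kappa\ln\tfrac1\delta+2d+2d\kappa\ln(2\kappa),\qquad \kappa=M(1-\pi)/\eta .\tag{4}$$
Here $1-\pi=V(z\mathbf 1)$ lies in $[\eta,J\eta]$. The constant $M$ equals $J$, because all the conditioning events have probability $\eta$. Thus $J\le\kappa\le J^2$.

## III. Algorithm

### A. Idea and Sketch

The algorithm bisects over cost budgets. For each budget it looks for a dispatch of nearly minimal risk, using one scenario per step.

A scenario is drawn on the boundary of the secure region of the current dispatch, so it identifies one limit that is about to fail. The next dispatch maximizes a regularized sum of the logarithms of the slacks identified so far.

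The analysis compares two estimates. If the current risk is too high, the sampled slack tends to be larger at the best dispatch than at the current one. On the other hand, the update prevents any fixed dispatch from accumulating a large advantage of this kind. So the risk cannot be too high on average.

The first estimate needs more than convexity of $V$. We begin with the additional curvature, which is the source of the rate $1/\varepsilon$.

### B. Curvature of the Risk

Call a convex body $K$ *smooth* if its boundary is $C^\infty$ and its second fundamental form $\mathrm{II}$ is positive definite. Let $\nu$ be its outer normal, $h_K$ its support function and $\gamma_\partial$ the Gaussian surface measure on $\partial K$. Write $\gamma(K)=\Phi(z_K)$. For smooth $u$ on $\partial K$ set
$$Q(u)=\int_{\partial K}\Big(\langle\mathrm{II}^{-1}\nabla u,\nabla u\rangle-(\operatorname{tr}\mathrm{II}-\langle\zeta,\nu\rangle)u^2\Big)d\gamma_\partial .$$
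We use three facts from [23, Theorem 1.1 and Sections 2–3].

- **(F1)** If $K_y$ has support function $h_K+yf$, then $\frac{d^2}{dy^2}\gamma(K_y)\big|_{y=0}=-Q(f\circ\nu)$.
- **(F2)** $Q(u)\ge\frac{z_K}{\varphi(z_K)}\big(\int u\,d\gamma_\partial\big)^2$.
- **(F3)** Let $c=\gamma(K)^{-1}\int u\,d\gamma_\partial$. There is $\psi\in C^2(K)$ with $\Delta\psi-\langle\zeta,\nabla\psi\rangle=c$ in $K$ and $\partial_\nu\psi=u$ on $\partial K$. It satisfies
$$\int_K\big(\|\nabla^2\psi\|_{HS}^2+|\nabla\psi|^2\big)d\gamma\le Q(u)+c^2\gamma(K).$$

The conditioned measure $\mu=\gamma(\cdot\mid K)$ also satisfies the Poincaré and logarithmic Sobolev inequalities [27]:
$$\operatorname{Var}_\mu f\le\mathbb E_\mu|\nabla f|^2,\qquad \operatorname{Ent}_\mu(f^2)\le2\,\mathbb E_\mu|\nabla f|^2 .$$

Lower bounds on second variations by an $L^2$ norm appear in local $L^p$ Brunn–Minkowski theory for symmetric bodies [24]. Our bodies are not symmetric, so we prove the version we need.

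**Theorem III.1.** *If $K$ is smooth and $z_K>0$, then $Q(u)\ge\frac{z_K}{5}\int u^2d\gamma_\partial$ for every smooth $u$.*

*Proof.* Replacing $u$ by $\sqrt{u^2+\rho}$ does not increase the gradient term, and it changes the other terms by $O(\rho)$. So we may assume $u>0$. Then $Q(u)>0$ by (F2), and we scale $u$ so that $Q(u)=\gamma(K)$. We must show that $I=\gamma(K)^{-1}\int u^2d\gamma_\partial$ is at most $5/z_K$.

Take $\psi$ from (F3) with $\mathbb E_\mu\psi=0$, and put
$$f=|\nabla\psi|,\qquad Y^2=\mathbb E_\mu f^2,\qquad G^2=\mathbb E_\mu\|\nabla^2\psi\|_{HS}^2,\qquad \kappa_0=\frac{\varphi(z_K)}{z_K\Phi(z_K)}.$$
Facts (F2) and (F3) give $c^2\le\kappa_0$ and $Y^2+G^2\le1+\kappa_0$. The function $f$ is Lipschitz, with $|\nabla f|\le\|\nabla^2\psi\|_{HS}$ almost everywhere. On the boundary, $0<u\le f$. Integration by parts gives
$$I\le\frac1{\gamma(K)}\int f\,\partial_\nu\psi\,d\gamma_\partial=\mathbb E_\mu\big(cf+\langle\nabla f,\nabla\psi\rangle\big)\le Y(c+G).\tag{5}$$
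In particular, $I\le Y^2+(c^2+G^2)/2\le1+1.5\kappa_0$. Since $z_K\kappa_0\le0.8$, this gives $z_KI\le4.2$ when $z_K\le3$.

Now let $z_K>3$. Then $\kappa_0<0.0016$, so $c\le0.04$ and $G\le1.01$. By (5) it suffices to prove $Y\le4/z_K$.

Let $a=(\mathbb E_\mu\psi^2)^{1/2}>0$. The Poincaré inequality gives $a\le Y$. Integrating by parts against $\arctan(\psi/a)$ and using $u>0$, we get
$$\mathbb E_\mu\frac{af^2}{a^2+\psi^2}=\frac1{\gamma(K)}\int u\arctan\frac\psi a\,d\gamma_\partial-c\,\mathbb E_\mu\arctan\frac\psi a\le\pi c .$$
By Cauchy–Schwarz, $(\mathbb E_\mu f)^2\le2\pi ca\le2\pi cY$. Jensen's inequality for the measure $f^2d\mu/Y^2$ and the logarithmic Sobolev inequality now yield
$$Y^2\ln\frac{Y}{2\pi c}\le Y^2\ln\frac{Y^2}{(\mathbb E_\mu f)^2}\le\operatorname{Ent}_\mu(f^2)\le2G^2<2.1 .\tag{6}$$
Suppose $Y>4/z_K$. Since $c\le(0.8/z_K)^{1/2}e^{-z_K^2/4}$ and $z_K>3$,
$$\ln\frac Y{2\pi c}\ge\frac{z_K^2}4-\frac12\ln(2z_K)\ge0.15z_K^2 .$$
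The left side of (6) then exceeds $2.4$, a contradiction. ∎

Next we pass to polytopes and integrate this bound. From now on,
$$z_1=\bar\Phi^{-1}(3\eta/2)>0.31,\qquad \lambda=z_1/5 .$$

**Theorem III.2.** *If $V(t)\le3\eta/2$ and $V(t')\le3\eta/2$, then*
$$V(t')\ge V(t)+\frac1\lambda\sum_ig_i(t)\big(e^{-\lambda(t_i'-t_i)}-1\big).\tag{7}$$

*Proof.* Let $\Omega=\{V<3\eta/2\}$, an open convex set of positive vectors. By (1), we may assume that $t,t'\in\Omega$ and that no two half-spaces coincide at $t$. Join the two points by the curve
$$t_i(y)=-\lambda^{-1}\ln\big((1-y)e^{-\lambda t_i}+ye^{-\lambda t_i'}\big),\qquad 0\le y\le1 .$$
It suffices to show that $V(t(y))$ is convex, because (7) is its tangent inequality at $y=0$. For this purpose we may assume that the sets $K(\cdot)$ are bounded. Indeed, we can add the facets of a large cube, with the same thresholds at both endpoints, and then let the cube grow.

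*Step 1: Minkowski combinations.* Let $K_0,K_1$ be convex bodies of measure greater than $\Phi(z_1)$, and let $K_y=(1-y)K_0+yK_1$. Let $\mathcal S_K$ be the image of $\gamma_\partial$ under the normal map of $K$. Then, as distributions on $(0,1)$,
$$-\frac{d^2}{dy^2}\gamma(K_y)\ge\lambda\int(h_{K_1}-h_{K_0})^2\,d\mathcal S_{K_y}.\tag{8}$$
For smooth bodies this follows from (F1) and Theorem III.1, since $z_{K_y}>z_1$ by Ehrhard's inequality. In general, approximate $K_0$ and $K_1$ by smooth bodies. The values $\gamma(K_y)$ converge uniformly. The measure $\mathcal S_K$ is weakly continuous under Hausdorff convergence of bodies containing the origin in their interiors [26, Section 3]. Fatou's lemma gives (8).

*Step 2: segments of thresholds.* Consider a segment $t^0+yu$ in $\Omega$. The set $\{(\zeta,y):\zeta\in K(t^0+yu)\}$ is a polytope. Between consecutive heights $y$ of its vertices, it is the convex hull of its two end sections. On each such interval the sections are therefore Minkowski combinations, and their support functions are affine in $y$.

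The support function at $a_i$ is at most $t_i^0+yu_i$, with equality when $g_i>0$. If equality holds at an interior point of the interval, its slope must be $u_i$. So (8) gives
$$\frac{d^2}{dy^2}V(t^0+yu)\ge\lambda\sum_ig_i(t^0+yu)\,u_i^2$$
on each interval. This holds as distributions on the whole segment, because convexity of $V$ makes the contribution of each breakpoint nonnegative.

Since $g=-\nabla V$ almost everywhere, Fubini's theorem gives, for every $u$,
$$\partial_u^2V+\lambda\sum_iu_i^2\,\partial_iV\ge0\quad\text{as a distribution on }\Omega.\tag{9}$$

*Step 3: the curve.* Inequality (9) has constant coefficients. It therefore holds pointwise for sufficiently fine mollifications of $V$ on any compact subset of $\Omega$. Our curve satisfies $\ddot t_i=\lambda\dot t_i^2$. Taking $u=\dot t$ in (9) and removing the mollification, we see that $V(t(y))$ is convex whenever the curve lies in $\Omega$.

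The same applies to the shifted curves $t(y)+r\mathbf 1$ for $r\ge0$. The function $v(r)=\max_yV(t(y)+r\mathbf 1)$ is continuous and tends to zero. Whenever $v(r)<3\eta/2$, convexity gives $v(r)\le\max\{V(t),V(t')\}<3\eta/2$. By the intermediate value theorem, $v(0)<3\eta/2$. So the original curve does lie in $\Omega$. ∎

### C. Informative Scenarios

Set
$$\beta=2/\lambda=10/z_1,\qquad \Lambda=100\ln(eJ),\qquad s_i(x)=1+(t_i(x)-z)/\beta .$$
The *slacks* $s_i$ are affine and are at least $1$ on $\mathcal P_m$. For any $s\ge\mathbf 1$, put $t=z\mathbf 1+\beta(s-\mathbf 1)$ and define
$$U(s)=V(t),\qquad S(s)=\beta\sum_is_ig_i(t),\qquad \alpha_i(s)=\beta s_ig_i(t)/S(s).$$
Our scenarios will fall on facet $i$ with probability $\alpha_i(s)$.

**Theorem III.3.** *Let $s,s'\ge\mathbf 1$.*

*(a) If $U(s),U(s')\le3\eta/2$, then*
$$\sum_i\alpha_i(s)\frac{s_i}{s_i'}\le1-\frac{U(s)-U(s')}{S(s)} .$$

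*(b) If $U(s)\le3\eta/2$, then $10\,U(s)\le S(s)\le\Lambda\eta$. The upper bound remains valid after any rows are deleted.*

*(c) The function $y\mapsto\min\{U(e^ys),3\eta/2\}$ is nonincreasing and $\Lambda\eta$-Lipschitz on $[0,\infty)$. Moreover, $U(rs)\le\eta$ for $r\ge\ln(eJ)$.*

*Proof.* (a) For $q\ge1$ and $q+v\ge1$ we claim that
$$\tfrac12(e^{-2v}-1)\ge q\Big(\frac q{q+v}-1\Big).$$
Both sides vanish at $v=0$, and their difference has derivative $(q/(q+v))^2-e^{-2v}$. For $v\ge0$ this is nonnegative, since $1+v/q\le e^v$. For $v\le0$ it is nonpositive, since $q/(q+v)\le1-v\le e^{-v}$. This proves the claim.

Use it in (7) with $q=s_i$ and $v=s_i'-s_i=\lambda(t_i'-t_i)/2$. We obtain $U(s')\ge U(s)+\beta\sum_is_ig_i(s_i/s_i'-1)$, which is (a).

(b) Write $U(s)=\bar\Phi(y)$, so that $y\ge z_1$. The Gaussian isoperimetric inequality gives $\sum_ig_i\ge\varphi(y)\ge z_1U(s)$. This proves the lower bound.

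For the upper bound we use the normal prisms of Nazarov [28]. The prism over facet $i$ consists of the points $\zeta+ra_i$ with $\zeta$ in the facet and $r>0$. These prisms are disjoint and lie outside $K(t)$. The $i$th has Gaussian measure $q_i=g_i/m(t_i)$. Hence $\sum_iq_i\le U(s)$ and $q_i\le\bar\Phi(t_i)$.

Let $L_i=\ln(\eta/\bar\Phi(t_i))=\int_z^{t_i}m$. The properties of $m$ in Section II give
$$m(t_i)(t_i-z)\le2L_i,\qquad m(t_i)\le m(z)+t_i-z\le m(z)+L_i/m(z).$$
Also $z-z_1\le\ln(3/2)/m(0)<0.52$, and $\eta\le1/4$. So $1.27<m(z)\le z_1+1.32$, which implies $\beta m(z)\le53$ and $\beta/m(z)\le26$. Therefore
$$S(s)=\sum_iq_i\,m(t_i)(t_i-z+\beta)\le\sum_iq_i(53+28L_i).$$
Finally, $q_iL_i\le q_i\ln(\eta/q_i)\le q_i\ln J+\eta/(eJ)$. Thus
$$S(s)\le\tfrac32\eta(53+28\ln J)+28\eta/e\le\Lambda\eta .$$
Deleting rows increases neither the risk nor $J$, so the same proof applies to every subsystem.

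(c) Coinciding half-spaces remain coincident as $y$ varies. After repetitions are deleted, the gradient formula gives $\frac d{dy}U(e^ys)=-S(e^ys)$. The first claim follows from (b).

If $r\ge\ln(eJ)$, all thresholds are at least $z+\beta\ln J$. Since $\beta m(z)\ge10$, the union bound gives $U(rs)\le J\eta e^{-\beta m(z)\ln J}\le\eta$. ∎

### D. Importance Sampling

The coverage algorithm of Karp, Luby and Madras [16] estimates the measure of a union; see [17] for continuous measures. In our setting, for any $t$ and $\rho,\delta'\in(0,1)$, it uses $O(J\rho^{-2}\ln(2/\delta'))$ row operations. With probability at least $1-\delta'$ it returns $\hat V$ with $|\hat V-V(t)|\le\rho V(t)$. We call such an estimate *accurate*.

A trial dispatch may be too risky for Theorem III.3 to apply. We therefore first *calibrate* its slack vector $s$, using estimates with $\rho=1/20$.

1. Estimate $U(s)$. If the estimate is at most $\eta/3$, declare $s$ *safe*. If it lies in $(\eta/3,1.3\eta]$, return $r=1$.
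2. Otherwise bisect over the grid $r_j=1+j/(10\Lambda)$, $0\le j\le\lceil10\Lambda\ln(eJ)\rceil$, starting from its two ends. A tested point becomes the lower end if its estimate of $U(r_js)$ exceeds $1.3\eta$, and the upper end otherwise. When the ends are adjacent, return the upper one as $r$.

To draw a scenario for a calibrated slack vector $s$ with thresholds $t$, repeat the following until acceptance.

1. Choose $i$ with probability proportional to $s_i\varphi(t_i)$.
2. Draw $\zeta'\sim\gamma$ and put $\zeta=\zeta'+(t_i-a_i^\top\zeta')a_i$.
3. Inspect the other rows in random order, and reject at the first row that blocks $\zeta$. If none does, accept the scenario $\Sigma^{1/2}\zeta$ with *label* $i$.

**Theorem III.4.** *(a) Calibration uses $O(\ln\Lambda)$ estimates. Suppose they are accurate. If it declares $s$ safe, then $U(s)\le\eta/2$. Otherwise $0.3\eta\le U(rs)\le1.5\eta$, and $U(rs)\ge\eta$ whenever $r>1$.*

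*(b) The accepted label has distribution $\alpha(s)$. If $0.3\eta\le U(s)\le1.5\eta$, then with probability at least $1-\delta'$ the sampler stops within $O(J\ln^2(eJ)\ln(2/\delta'))$ row operations.*

*Proof.* (a) The claims for the first step follow directly from the accuracy of the estimate. In the second step the grid has $O(\Lambda^2)$ points. The lower end always has risk above $1.23\eta$. The upper end has risk below $1.37\eta$, initially by Theorem III.3(c). Adjacent grid points differ by at most $1/(10\Lambda)$ in logarithm. So Theorem III.3(c) shows that the returned point has risk at least $1.13\eta$.

(b) The law of the label follows from the definition of $g_i$. We bound the work by random sampling of rows, as in Clarkson and Shor [29]. Let $k$ be the number of rows that block a proposal, and let $\mathbb E_i$ denote expectation given the choice $i$. Define
$$A(p)=\beta\sum_is_i\varphi(t_i)\,\mathbb E_i(1-p)^k,\qquad 0\le p\le1 .$$
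Keep each row independently with probability $p$. The expected value of $S$ for the kept subsystem is $pA(p)$. Theorem III.3(b) therefore gives $A(p)\le\Lambda\eta/p$. Applied to single rows, it also gives $A(p)\le A(0)\le J\Lambda\eta$. Hence $\int_0^1A\le\Lambda\eta\ln(eJ)$.

Given $k$, a proposal uses at most $2J/(k+1)=2J\int_0^1(1-p)^kdp$ row operations on average. The acceptance probability is $S(s)/A(0)$, and $S(s)\ge3\eta$. By Wald's identity, the expected total work is at most
$$\frac{2J}{S(s)}\int_0^1A(p)\,dp\le J\Lambda\ln(eJ).$$
By Markov's inequality, twice this amount suffices with probability at least $1/2$. Finishing the current proposal costs at most $J$ more operations, and the process then starts afresh. Repeating this argument $\lceil\log_2(1/\delta')\rceil$ times proves the claim. ∎

### E. Dispatch Update

Fix a nonempty compact convex set $C\subseteq\mathcal P_m$. Let $v_i$ be the gradient of $s_i$ within the affine hull of $X$. All matrices below act on the span of the $v_i$, whose dimension is at most $d$. An empty determinant equals one.

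Let $\chi_i$ count the scenarios with label $i$ seen so far. Define
$$H(x,w)=\sum_i\frac{w_i\,v_iv_i^\top}{s_i(x)^2},$$
$$F_\chi(x,w)=\sum_i\chi_i\ln s_i(x)-8\ln\det H(x,w)+\frac12\sum_i(w_i-\chi_i).$$
The next dispatch is any solution of
$$\Psi(\chi)=\max_{x\in C}\ \min_{w\ge\chi}F_\chi(x,w).\tag{10}$$

This is a deterministic convex program. The function $F_\chi$ is convex in $w$. It is concave in $x$, because the Cauchy–Binet formula writes $\det H$ as a sum of log-convex functions. Uniformly over $C$, it tends to $+\infty$ as $w$ becomes unbounded or $H$ becomes singular. So a saddle point exists, and every maximizer belongs to one.

**Theorem III.5.** *Let $i_1,\dots,i_T$ be any labels, and let $x_k$ solve (10) for the counts of $i_1,\dots,i_{k-1}$. For all $x^*\in C$ and $0<\theta\le1/2$,*
$$\sum_{k=1}^T\ln\frac{s_{i_k}(x^*)}{s_{i_k}(x_k)}\le24\,d\ln\frac1\theta+3\theta T .$$

*Proof.* Let $(\hat x,w)$ be a saddle point of (10), and let $e_j$ be the $j$th unit vector. We first show that, for every $j$,
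$$\Psi(\chi+e_j)\le\Psi(\chi)+\ln s_j(\hat x).\tag{11}$$

Put $\bar v_i=H(\hat x,w)^{-1/2}v_i/s_i(\hat x)$, so that $\sum_iw_i\bar v_i\bar v_i^\top=I$. Optimality of $w$ gives $|\bar v_i|\le1/4$, with equality if $w_i>\chi_i$. Consequently
$$\rho_i:=\chi_i+16w_i|\bar v_i|^2\ge w_i .$$

Fix $x\in C$, and let $y_i=s_i(x)/s_i(\hat x)-1$ and $R^2=\sum_iw_iy_i^2$. Since the slacks are affine, $y_i=\bar v_i^\top\Delta$ for a vector $\Delta$ of length $R$. Thus $|y_i|\le|\bar v_i|R\le R/4$. Set
$$\bar H=\sum_i\frac{w_i\bar v_i\bar v_i^\top}{(1+y_i)^2},\qquad\text{so that}\quad \det\bar H=\frac{\det H(x,w)}{\det H(\hat x,w)} .$$
By Cauchy–Binet, $\det\bar H$ is the expectation of $\prod_{i\in\mathcal I}(1+y_i)^{-2}$ for a random set $\mathcal I$ with $\mathbb P(i\in\mathcal I)=w_i|\bar v_i|^2$. Jensen's inequality gives
$$F_\chi(x,w)-\Psi(\chi)\le\sum_i\rho_i\ln(1+y_i).$$
First-order optimality of $\hat x$ says that $\sum_i\rho_iy_i\le0$. Also $y-\ln(1+y)\ge y^2/(2+2|y|)$ for $y>-1$. So the last sum is at most $-2R^2/(4+R)$.

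By the rank-one determinant formula, $F_{\chi+e_j}(x,w+e_j)-\Psi(\chi)-\ln s_j(\hat x)$ is therefore at most
$$-\frac{2R^2}{4+R}+|\bar v_j|R-8\ln\Big(1+\frac{\bar v_j^\top\bar H^{-1}\bar v_j}{(1+y_j)^2}\Big).\tag{12}$$
If $R\ge1$, the first two terms sum to at most $-0.4R+R/4<0$. If $R<1$, they sum to at most $|\bar v_j|R-0.4R^2\le|\bar v_j|^2$. In that case all $|y_i|\le1/4$, so $\bar H\preceq(4/3)^2I$, and the subtracted term is at least $8\ln(1+0.36|\bar v_j|^2)\ge|\bar v_j|^2$. Thus (12) is nonpositive for every $x$, which proves (11).

Now let $\chi$ be the final count vector. Summing (11) gives
$$\Psi(\chi)-\Psi(0)\le\sum_k\ln s_{i_k}(x_k).$$
Put $x'=(1-\theta)x^*+\theta x_1$, and let $w\ge\chi$ minimize $F_\chi(x',\cdot)$. Then $s(x')\ge(1-\theta)s(x^*)$ and $s(x')\ge\theta s(x_1)$. The latter implies $H(x_1,\theta w)\succeq\theta^3H(x',w)$. Since $\sum_iw_i\ge T$,
$$\begin{aligned}\Psi(\chi)-\Psi(0)&\ge F_\chi(x',w)-F_0(x_1,\theta w)\\&\ge\sum_k\ln s_{i_k}(x^*)+T\ln(1-\theta)-24d\ln\frac1\theta-\frac{\theta T}2 .\end{aligned}$$
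Combine the two bounds and use $\ln(1-\theta)\ge-2\theta$. ∎

### F. Scenario Approximation with Adaptive Importance Sampling

Let $x_0$ minimize the cost over $\mathcal P_m$, and put $c_0=\mathrm{cost}(x_0)\le\mathrm{OPT}(\eta)$. Let $\Gamma$ be a known upper bound on $\max_X\mathrm{cost}-c_0$. For $\delta,\tau\in(0,1)$ set
$$\theta=\frac\varepsilon{16\Lambda},\qquad j^*=\Big\lceil\frac{\ln(1/\tau)}\theta\Big\rceil,\qquad B=\lceil\log_2(j^*+2)\rceil,$$
$$T=\Big\lceil\frac{24d\ln(1/\theta)+\ln(2B/\delta)}\theta\Big\rceil .$$

A *trial* with budget $c\ge c_0$ works on $C=\{x\in\mathcal P_m:\mathrm{cost}(x)\le c\}$ and starts from $\chi=0$.

1. For $k=1,\dots,T$, obtain $x_k$ from (10) and calibrate $s(x_k)$. If it is safe, take $x_k$ as the candidate and go to step 3. Otherwise let $r_k$ be the returned factor, draw one scenario for $r_ks(x_k)$, and add its label $i_k$ to the counts.
2. Take as the candidate the average of those $x_k$ with $r_k=1$. If there are none, the trial fails.
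3. Estimate the risk of the candidate with $\rho=\varepsilon/4$. The trial succeeds if the estimate is at most $(1-\varepsilon/4)\eta$, and fails otherwise.

The algorithm bisects over the budgets $c^{(j)}=c_0+(1-\theta)^j\Gamma$, $0\le j\le j^*$. It starts with lower index $-1$ and upper index $j^*+1$. A successful trial replaces the lower index, and a failed trial replaces the upper one. After at most $B$ trials the indices are adjacent. The output is the candidate of the lower index, or a report of failure if that index is $-1$.

There are at most $O(BT\ln\Lambda)$ estimates and sampler calls. Choose $\delta'$ to be $\delta/2$ divided by this bound. If a sampler call exceeds the work bound of Theorem III.4(b), stop and report failure.

**Theorem III.6 (main result).** *Let Assumption 1 hold, and put $\ell=\ln\big(e\ln(eJ)\ln(e/\tau)/\varepsilon\big)$. With probability at least $1-\delta$, the algorithm returns $\bar x\in X$ such that*
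$$\mathbb P(\bar x+\xi\notin\mathcal P)\le\eta,\qquad \mathrm{cost}(\bar x)\le\max\big\{\mathrm{OPT}((1-\varepsilon)\eta),\ \mathrm{OPT}(\eta)+\tau\Gamma\big\}.$$
*It uses at most*
$$N=BT=O\Big(\frac{\ell\,\ln(eJ)}{\varepsilon}\Big(d\ell+\ln\frac1\delta\Big)\Big)\tag{13}$$
*scenarios and solves at most $N+1$ deterministic convex programs. All sampling, including rejected proposals and risk estimates, takes*
$$O\Big(J\ln\frac N\delta\,\Big(N\ln^2(eJ)+\frac\ell{\varepsilon^2}\Big)\Big)\tag{14}$$
*row operations. The implied constants are absolute.*

*Proof.* Both $B$ and $\ln(1/\theta)$ are $O(\ell)$, which gives (13). Bound (14) follows from Theorem III.4 and the cost of the $B$ final estimates.

With probability at least $1-\delta/2$, all estimates are accurate and no sampler call is cut off. Call this event $\mathcal E$. On $\mathcal E$, the candidate of every successful trial has risk at most $\eta$. It remains to prove that there is an output and to bound its cost.

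*Trials with a sufficient budget succeed.* Condition on the history before a trial. Let $x^*$ minimize the risk over $C$, with value $U^*$. Call the budget *sufficient* if $U^*\le(1-3\varepsilon/4)\eta$, and suppose that it is.

Write $U_k=U(r_ks(x_k))$. After an accurate calibration we have $U_k\ge U^*$. For $r_k=1$ this is the definition of $x^*$, and for $r_k>1$ it follows from $U_k\ge\eta$. Define
$$Z_k=\frac{s_{i_k}(x_k)}{s_{i_k}(x^*)}\exp\frac{U_k-U^*}{\Lambda\eta},$$
where $i_k$ is the label that the sampler would return without a cutoff. Put $Z_k=1$ if step $k$ makes no sampler call or its calibration is inaccurate.

Since $r_k\ge1$, Theorem III.3(a) and (b) show that $Z_k$ has conditional expectation at most one, given everything before the draw. So $\mathbb E\prod_kZ_k\le1$. By Markov's inequality, $\prod_kZ_k\le2B/\delta$ except with probability $\delta/(2B)$. Thus, with probability at least $1-\delta$, the event $\mathcal E$ occurs and this product bound holds in every trial with a sufficient budget. We work on that event.

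If the trial stops early, its candidate has risk at most $\eta/2$. Otherwise Theorem III.5 gives
$$\sum_{k=1}^T\frac{U_k-U^*}{\Lambda\eta}\le24d\ln\frac1\theta+3\theta T+\ln\frac{2B}\delta\le4\theta T .$$
The average of the $U_k$ is therefore at most $U^*+\varepsilon\eta/4\le(1-\varepsilon/2)\eta$.

Steps with $r_k>1$ have $U_k\ge\eta$. So some steps have $r_k=1$, and the average of $U_k$ over those steps is also at most $(1-\varepsilon/2)\eta$. Convexity of $V$ gives the same bound for the risk of the candidate. In both cases the trial succeeds, because $(1+\varepsilon/4)(1-\varepsilon/2)\le1-\varepsilon/4$.

*Cost of the output.* Let $x^\circ$ attain $c^\circ=\mathrm{OPT}((1-\varepsilon)\eta)$, and put $x'=(1-\theta)x^\circ+\theta x_0\in\mathcal P_m$. Then
$$\mathrm{cost}(x')\le c':=c_0+(1-\theta)(c^\circ-c_0),\qquad s(x')/(1-\theta)\ge s(x^\circ).$$
By Theorem III.3(c), the risk of $x'$ is at most $(1-\varepsilon)\eta+2\theta\Lambda\eta\le(1-3\varepsilon/4)\eta$. So every budget of at least $c'$ is sufficient. This includes $c^{(0)}$, and hence the final lower index $j$ is nonnegative.

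If $j=j^*$, the output costs at most $c_0+\tau\Gamma\le\mathrm{OPT}(\eta)+\tau\Gamma$. Otherwise the trial with index $j+1$ failed, so $c^{(j+1)}<c'$. Subtracting $c_0$ and dividing by $1-\theta$ gives $c^{(j)}<c^\circ$. Hence $\mathrm{cost}(\bar x)\le c^\circ$. ∎

The tolerance $\tau$ enters (13) only through $\ln\ln(e/\tau)$. No uniqueness of solutions is assumed.

## IV. Comparative Study

The comparison in this section is analytical. We report no numerical experiments.

### A. Compared Algorithms

Bound (4) can already be sharpened with known tools. For $x\in\mathcal P_m$, the density of $D$ relative to $\mathcal N(0,\Sigma)$ is at least $1/(J\eta)$ on the failure event. A failure probability of at most $1/J$ under $D$ thus implies risk at most $\eta$. By [6], $O(J(d+\ln\frac1\delta))$ scenarios achieve this. Table I includes this stronger baseline.

**Table I.** Numbers of scenarios for fixed $\delta$. For fixed $\tau$, $\ell=O(\ln(e\ln(eJ)/\varepsilon))$.

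| Method | Order of the bound | Guarantee |
|---|---|---|
| Nominal sampling [6] | $d/\eta$ | feasibility |
| Fixed mixture [1] | from $Jd\ln J$ to $J^2d\ln J$ | feasibility |
| Fixed mixture, analyzed by [6] | $Jd$ | feasibility |
| Theorem III.6 | $\ell^2d\ln(eJ)/\varepsilon$ | feasibility and near-optimal cost |

The gain persists when all auxiliary draws are counted. Forming (3) from order $Jd$ scenarios takes order $J^2d$ row operations. Up to logarithmic factors, (14) is $J(d/\varepsilon+\varepsilon^{-2})$.

### B. Synthetic Example

The fixed mixture spends most of its scenarios on irrelevant limits when only $d$ of the $J$ limits matter. The next theorem shows that the factor $J$ in its bound cannot be removed.

**Theorem IV.1.** *Let $J\ge d\ge4$ and $\eta\le1/J$. There is an instance satisfying Assumption 1 on which, for every $N\le Jd/32$, program (3) fails to produce a dispatch feasible for (2) with probability at least $1/2$.*

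*Proof.* Take $n=J$, $\Sigma=I$ and $\omega_i=e_i$. Set $b_i=0$ for $i\le d$ and $b_i=A$ for $i>d$. Let $X=[-A,0]^d\times\{0\}$ and $\mathrm{cost}(x)=-\sum_ix_i$. For large $A$, Assumption 1 holds and (3) is feasible with probability as close to one as desired. Whenever it is feasible, its unique solution is
$$x_i=-\max\{z,\xi_i^1,\dots,\xi_i^N\},\qquad i\le d .$$

Call a row $i\le d$ *hit* if $\bar\Phi(\xi_i^k)<4\eta/d$ for some $k$. One draw from $D$ hits it with probability at most $4/(Jd)+4\eta/d\le8/(Jd)$. So the expected number of hit rows is at most $d/4$. With probability at least $1/2$, at least $d/2$ rows are not hit.

At the solution, each of these rows fails with probability at least $4\eta/d$, independently of the others. The risk is then at least $1-e^{-2\eta}>\eta$. ∎

## V. Conclusion

Adapting the importance distribution to the dispatch reduces the dependence of the scenario count on the number of security limits from polynomial to logarithmic. It also yields a cost guarantee with nearly linear dependence on $1/\varepsilon$.

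The result has limits. It covers additive Gaussian fluctuations and $\eta\le1/4$, whereas [1] allows $\eta\le1/2$. The constants are large, and the method solves one convex program per scenario, so we claim no practical speedup on present test grids. We also do not prove that the order $d/\varepsilon$ is optimal among adaptive methods.

## References

[1] A. Lukashevich, V. Gorchakov, P. Vorobev, D. Deka, and Y. Maximov, "Importance sampling approach to chance-constrained DC optimal power flow," arXiv:2111.11729, 2021. A later version appeared in *IEEE Trans. Control Netw. Syst.* We quote the 2021 preprint.

[2] D. Bienstock, M. Chertkov, and S. Harnett, "Chance-constrained optimal power flow: Risk-aware network control under uncertainty," *SIAM Rev.*, vol. 56, 2014.

[3] A. Peña-Ordieres, D. Molzahn, L. Roald, and A. Wächter, "DC optimal power flow with joint chance constraints," *IEEE Trans. Power Syst.*, vol. 36, 2021.

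[4] A. Prékopa, *Stochastic Programming*. Kluwer, 1995.

[5] G. Calafiore and M. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[6] M. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[7] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, 2008.

[8] M. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, 2011.

[9] J. Barrera, T. Homem-de-Mello, E. Moreno, B. Pagnoncelli, and G. Canessa, "Chance-constrained problems and rare events: An importance sampling approach," *Math. Program.*, vol. 157, 2016.

[10] J. Blanchet, F. Zhang, and B. Zwart, "Efficient scenario generation for heavy-tailed chance constrained optimization," arXiv:2002.02149.

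[11] S. Tong, A. Subramanyam, and V. Rao, "Optimization under rare chance constraints," arXiv:2011.06052.

[12] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam, "Decision scaling for rare chance-constrained programs," arXiv:2603.17344.

[13] L. Aolaritei, B. Van Parys, H. Lam, and M. Jordan, "Stochastic optimization with optimal importance sampling," arXiv:2504.03560.

[14] A. Owen, Y. Maximov, and M. Chertkov, "Importance sampling the union of rare events with an application to power systems analysis," *Electron. J. Stat.*, vol. 13, 2019.

[15] A. Lukashevich, A. Bulkin, and Y. Maximov, "A-priori reduction of scenario approximation for automated generation control in high-voltage power grids with renewable energy," arXiv:2310.02509.

[16] R. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *J. Algorithms*, vol. 10, 1989.

[17] K. Bringmann and T. Friedrich, "Approximating the volume of unions and intersections of high-dimensional geometric objects," *Comput. Geom.*, vol. 43, 2010.

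[18] K. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[19] T. Cover, "Universal portfolios," *Math. Finance*, vol. 1, 1991.

[20] P. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Program.*, vol. 73, 1996.

[21] R. Jézéquel, D. Ostrovskii, and P. Gaillard, "Efficient and near-optimal online portfolio selection," arXiv:2209.13932.

[22] Y. T. Lee and A. Sidford, "Path finding methods for linear programming," in *Proc. FOCS*, 2014.

[23] A. Kolesnikov and E. Milman, "Sharp Poincaré-type inequality for the Gaussian measure on the boundary of convex sets," arXiv:1601.02925.

[24] A. Kolesnikov and E. Milman, "Local $L^p$-Brunn–Minkowski inequalities for $p<1$," *Mem. Amer. Math. Soc.*, vol. 277, 2022.

[25] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.

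[26] Y. Huang, D. Xi, and Y. Zhao, "The Minkowski problem in the Gaussian probability space," arXiv:2010.00395.

[27] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[28] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 2003.

[29] K. Clarkson and P. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.
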